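# Limits of scenario-based cuts for two-stage stochastic p-order conic mixed integer programs with an identity conic matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal and Zhang showed that conic mixed integer rounding cuts convexify certain totally unimodular second stage problems with an $l_1$-norm objective. For other norms they obtained only an approximation. We ask what fraction of the integrality gap *any* cuts can close for those norms. We study the simplest second stage, $\min\{g^\top y+\|y-h\|_p: y\in\mathbb Z^n\}$, with fixed rational $1<p<\infty$, $n\ge2$ and nonintegral $h$.

No finite family of semialgebraic cuts closes a fixed positive fraction of the gap for all $g$. For every rational nonintegral $h$, the cost vector alone can encode the closest vector problem in any lattice of rank $n-1$. It is NP-hard to close any constant fraction of the gap, or a fraction $n^{-1+\varepsilon}$ when $h$ has least common denominator at least $n$. For $p=2$ this exponent is optimal unless NP = coNP. Under the learning with errors assumption, valid polynomial-time bounds cannot close an inverse polynomial fraction even on uniformly random scenarios whose cost has dual norm $1-2^{-n}$.

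The hard costs have dual norm $1-\delta$ with $\delta$ very small, and for $p=2$ this is necessary. The problem can then be solved in time $\delta^{-1/2}$ times a polynomial, and the exponent $1/2$ is optimal under the strong exponential time hypothesis.

**Keywords** Two-stage stochastic conic mixed integer program · Scenario-based cuts · Integrality gap · Closest vector problem · Learning with errors

## 1 Introduction

We consider the two-stage stochastic $p$-order conic mixed integer program (TSS-CMIP)

$$\min\{c^\top x+\mathbb E[Q_\omega(x)]: x\in X\subseteq\mathbb Z^{n_1}\},$$

with recourse function

$$Q_\omega(x):=\min\{g_\omega^\top y+\|y+F_\omega x-h_\omega\|_p: y\in\mathbb Z^n\},\tag{1}$$

where $F_\omega$ is integral. This is the simplest case of structure (d) of Bansal and Zhang [6]: there is one cone, its matrix is the identity, and there are no linear constraints. We fix a scenario, drop $\omega$, and assume the following.

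- (A1) $p\in(1,\infty)$ is a fixed rational number, with conjugate exponent $p^*$.
- (A2) $n\ge2$ and $h\notin\mathbb Z^n$.
- (A3) The *margin* $\delta:=1-\|g\|_{p^*}$ is positive.

If $p=1$ or $n=1$, conic mixed integer rounding (CMIR) cuts give the convex hull [5, 6]. If $h$ is integral, there is no integrality gap. If $\delta<0$, problem (1) is unbounded.

Since $Fx$ is integral, the feasible region of (1) in epigraph form is a translate of

$$Z(h):=\{(y,d_0)\in\mathbb Z^n\times\mathbb R:\|y-h\|_p\le d_0\}.$$

The continuous relaxation of (1) has value $g^\top(h-Fx)$. The integrality gap is therefore the same for every $x$, namely

$$\Delta(g,h):=\min_{w\in\mathbb Z^n-h}f_g(w)>0,\qquad f_g(w):=\|w\|_p+g^\top w.\tag{2}$$

**Definition 1** A *bounding procedure* is an algorithm that returns a number $\underline\Delta\le\Delta(g,h)$ for every rational input $(g,h)$. It *closes the fraction* $\underline\Delta/\Delta(g,h)$ of the gap. The problem $\alpha$-GAP is to distinguish $\Delta(g,h)\le\theta$ from $\Delta(g,h)>\alpha\theta$, given rational $g$, $h$ and $\theta>0$.

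Adding valid cuts and solving the relaxation is a bounding procedure. A procedure that always closes a fraction $1/\alpha$ solves $\alpha$-GAP.

The fraction closed is the statistic ImprG% of [6]. In the experiments there, which include linear constraints, it is almost 100% for $p=1$. It averages 19.1% for $p=2$ with the identity matrix. This raises the question of this paper: *for $1<p<\infty$, what fraction could better cuts guarantee?*

### 1.1 Finite families of scenario-based cuts

The cuts of [6] are added a priori and do not depend on $g$. We show that no finite semialgebraic family of this kind guarantees a positive fraction, even with additional continuous variables (Theorem 1). In particular, under (A1) and (A2), the convex hull of $Z(h)$ has no second-order cone or semidefinite formulation.

### 1.2 Worst-case and random scenarios

Cuts that depend on $g$ meet a computational obstacle. Our main result is that every set $Z(h)$ with rational $h$ simulates all Euclidean lattices of rank $n-1$, with the lattice and the target encoded in $g$ alone (Theorem 2).

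Consequently, closing any constant fraction of the gap is NP-hard, even for $h=(\frac12,\dots,\frac12)$. Closing a fraction $n^{-1+\varepsilon}$ is NP-hard, even for $h=(\frac1n,0,\dots,0)$ (Theorem 3). For $p=2$, a converse reduction shows that this exponent is optimal unless NP = coNP (Theorem 4). Under the learning with errors (LWE) assumption, the obstacle persists for random scenarios of margin $2^{-n}$ (Theorem 5).

### 1.3 Dependence on the margin

These results concern the fraction of the gap closed, rather than ratios of objective values, and they use very small margins. They therefore do not conflict with the experiments in [6]. For $p=2$ we determine the effect of the margin. Time $\delta^{-1/2}$ times a polynomial suffices, and the exponent cannot be lowered under the strong exponential time hypothesis (Theorem 6).

### 1.4 Organization of this paper

Section 2 reviews earlier work and states the results that we use. Section 3 rewrites the second stage objective. Sections 4, 5 and 6 treat finite families of cuts, worst-case costs and random scenarios, respectively. Section 7 studies the margin, and Sect. 8 concludes. Two proofs are deferred to appendices.

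We write $|\cdot|$ for the Euclidean norm and its operator norm, $\|z\|_G^2:=z^\top Gz$, and $L$ for the input length.

## 2 Literature review

### 2.1 Cuts and hardness for CMIPs

Atamtürk and Narayanan [5] introduced CMIR cuts and described the convex hull of a conic set with one integer variable. Bansal and Zhang [6] extended this to totally unimodular structures for $p=1$.

With an arbitrary matrix inside the norm, problem (1) contains the closest vector problem (CVP) by definition. That observation says nothing about the identity matrix, for which closest vectors are found by rounding.

The closest hardness result that we know for the standard lattice is due to Ari and Hildebrand [3]. They study linear optimization over the integer points of $l_p$-balls, and prove NP-hardness already for Euclidean balls centred at the origin. Their radius is prescribed. In (1) the radius is a variable with a linear cost, which makes the origin-centred problem trivial. Our hardness holds for one fixed feasible set in each dimension and extends to approximation.

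Del Pia [10] recently derived hardness from LWE for a different class of integer programs.

### 2.2 Lattices and Diophantine approximation

Lagarias [15] proved that simultaneous Diophantine approximation is NP-hard. Eisenbrand and Rothvoß [11] used a directed variant to prove hardness for mixing sets, and Martin [16] reduced short vector problems to simultaneous approximation.

Sloane, Vaishampayan and Costa [20] showed that projections of $\mathbb Z^n$ along a vector approximate every lattice of rank $n-1$, up to similarity. The triangular change of variables in our Theorem 2 is theirs. We additionally have to handle a prescribed $h$, an arbitrary target, the $l_p$-norm, and the position of lattice points along the projection direction.

For a rational positive definite $m\times m$ matrix $G$ and $\tau\in\mathbb Q^m$, the problem $\gamma$-GapCVP is to distinguish $\min_{z\in\mathbb Z^m}\|z-\tau\|_G\le1$ from $\min_{z\in\mathbb Z^m}\|z-\tau\|_G>\gamma$. The problem $\gamma$-GapSVP is the same with $\min_{z\ne0}\|z\|_G$. We use three known results.

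**Proposition 1** ([4, 7]) *For every fixed integer $\Gamma\ge1$, given a 0/1 matrix $A$ and an integer $t\ge1$, it is NP-hard to distinguish the following cases: (yes) $Az=\mathbf 1$ for a 0/1 vector $z$ with at most $t$ ones; (no) every set of columns covering all rows has more than $\Gamma t$ members.*

**Proposition 2** (Song; see [12], and also [17]) *For every fixed $\varepsilon\in(0,\frac12)$, $m^{1/2-\varepsilon}$-GapCVP is NP-hard.*

**Proposition 3** ([1]) *For some constant $c$, $c\sqrt m$-GapCVP belongs to coNP.*

Proposition 2 comes from recent preprints. It is used only for the second assertion of Theorem 3(b).

## 3 Reformulation of the second stage objective

For $v\ne0$, let $u(v)$ be the gradient of $\|\cdot\|_p$ at $v$. Thus $\|u(v)\|_{p^*}=1$ and $u(v)^\top v=\|v\|_p$. Define

$$g(v,\delta):=-(1-\delta)u(v),\qquad D_v(w):=\|w\|_p-u(v)^\top w.$$

The function $D_v$ is nonnegative and sublinear. By the equality case of Hölder's inequality, it vanishes exactly on $\mathbb R_+v$. The cost $g(v,\delta)$ has margin $\delta$, and

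$$f_{g(v,\delta)}(w)=\delta\|w\|_p+(1-\delta)D_v(w).\tag{3}$$

For any $g$ of margin $\delta$ we have $f_g\ge\delta\|\cdot\|_p$. Costs can therefore be rounded:

$$\|g'-g\|_{p^*}\le\eta\delta\quad\Longrightarrow\quad(1-\eta)f_g\le f_{g'}\le(1+\eta)f_g.\tag{4}$$

Let $H_v$ denote the Hessian of $\|\cdot\|_p$ at $v$.

**Lemma 1** *There is an integer $c_p\ge1$ with the following property. Let $0<\rho\le1$, let $\rho\le|v_i|\le2$ for all $i$, and put $\Lambda:=(2n/\rho)^{c_p}$. Then:*

*(a) $\Lambda^{-1}\operatorname{dist}(w,\mathbb Rv)^2\le w^\top H_vw\le\Lambda|w|^2$ for all $w$.*

*(b) If $|w|\le\rho/2$, then $|H_{v+w}-H_v|\le\Lambda|w|$ and $|D_v(v+w)-\frac12w^\top H_vw|\le\Lambda|w|^3$.*

*(c) $D_v(v+w)\le\Lambda|w|^2$ for all $w$. If $w\perp v$, then $D_v(v+w)\ge\Lambda^{-1}\min\{|w|,|w|^2\}$.*

*Proof* See Appendix A. □

## 4 Finite families of scenario-based cuts

Fix $x$ and add finitely many linear, rational-order conic, semidefinite or polynomial cuts to the continuous relaxation, possibly with new continuous variables. The projection onto $(y,d_0)$ is semialgebraic by the Tarski–Seidenberg theorem [8]. For such a set $R$, put

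$$\Delta_R(g):=\inf\{d_0+g^\top(y-h):(y,d_0)\in R\}.$$

**Theorem 1** *Assume (A1) and (A2). Let $R$ be a semialgebraic set that contains $Z(h)$ and lies in its continuous relaxation. Then, for almost every $v\in\mathbb R^n$,*

$$\lim_{\delta\downarrow0}\frac{\Delta_R(g(v,\delta))}{\Delta(g(v,\delta),h)}=0.$$

*In particular, neither $\operatorname{conv}Z(h)$ nor its closure is semialgebraic.*

*Proof* Let $\mathcal T$ be the set of $v\neq0$ for which $\Delta_R(g(v,\delta))/\delta$ is bounded on $0<\delta<1$. Since $p$ is rational, $\mathcal T$ has a first-order definition over the reals and is semialgebraic.

Let $\mathcal U$ be the set of positive multiples of points of $\mathbb Z^n-h$. It is dense, because $(\lfloor tv\rfloor-h)/t\to v$ as $t\to\infty$. It has measure zero, because it consists of countably many rays and $n\ge2$.

If $v$ is a positive multiple of $w\in\mathbb Z^n-h$, then (3) gives $0\le\Delta_R(g(v,\delta))\le\delta\|w\|_p$. Hence $\mathcal U\subseteq\mathcal T$. The complement of $\mathcal T$ is therefore semialgebraic with empty interior, so it has measure zero.

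It remains to show that $\Delta(g(v,\delta),h)/\delta\to\infty$ for $v\in\mathcal T\setminus\mathcal U$. Otherwise there are a constant $C$, numbers $\delta_j\to0$ and points $w_j\in\mathbb Z^n-h$ with

$$\delta_j\|w_j\|_p+(1-\delta_j)D_v(w_j)\le C\delta_j.$$

The $w_j$ are bounded, so some value $w$ occurs infinitely often, and then $D_v(w)=0$. Since $w\ne0$, this gives $v\in\mathcal U$, a contradiction. □

## 5 Lattice problems inside a fixed second stage

In this section $h$ is rational, $q\ge2$ is the least common denominator of its entries, and $m:=n-1$.

### 5.1 Encoding a lattice in the cost vector

When the margin is small, the sublevel sets of $f_g$ are long and thin. We choose their direction so that, after they are rescaled to a bounded shape, $\mathbb Z^n-h$ appears as a stack of translates of any desired lattice.

**Theorem 2** *Assume (A1) and (A2). There is a polynomial-time algorithm that takes a rational $h$, a rational positive definite $m\times m$ matrix $G$, a vector $\tau\in\mathbb Q^m$ and a rational $\varepsilon\in(0,1)$. It returns a rational $g$ satisfying (A3) and a rational $\mu>0$ such that*

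$$(1-\varepsilon)\Psi\le\mu\,\Delta(g,h)\le(1+\varepsilon)\Psi,$$

*where*

$$\Psi:=\min\Big\{k+\frac{\|z-k\tau\|_G^2}{k}: z\in\mathbb Z^m,\ k\in\{1,1+q,1+2q,\dots\}\Big\}.\tag{5}$$

*Proof* The construction uses a large integer $N$. We write $O^*(a)$ for a quantity of norm at most $2^{\operatorname{poly}(L)}a$, where the polynomial depends only on $p$, and not on $N$. Every requirement below that $N$ be large is met by $N=2^{\pi(L)}$ for a suitable fixed polynomial $\pi$.

*Step 1: a basis adapted to $h$.* Let $a$ be the greatest common divisor of the entries of $qh$. Minimality of $q$ gives $\gcd(a,q)=1$. Compute unimodular matrices $V_0,V_1$ with $-qh=aV_0e_1$ and $V_1e_1=ae_1+qe_2$. Then $V:=V_0V_1$ satisfies $Ve_1/q\in\mathbb Z^n-h$.

Replace the last column of $V$ by $Ve_n+\sum_{i<n}j^iVe_i$. Each entry of this column is a nonzero polynomial in $j$ of degree less than $n$. Some $j\in\{0,\dots,n^2\}$ therefore makes all entries nonzero, and we use that $j$. The matrix remains unimodular and its first column is unchanged. With $P:=V\operatorname{diag}(1/q,1,\dots,1)$, we have

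$$\mathbb Z^n-h=P\mathcal L,\qquad\mathcal L:=(1+q\mathbb Z)\times\mathbb Z^m.$$

Put $\beta:=\|Pe_n\|_p$ and write $P=\beta\,[J\ \ b]$, where $b$ is the last column. Then $\|b\|_p=1$ and $|b_i|\ge1/\beta$ for all $i$.

Since $P$ and $P^{-1}$ are $O^*(1)$, Lemma 1(a) shows that $S:=\frac12J^\top H_bJ$ is positive definite, with $S,S^{-1}=O^*(1)$. Factor $G=R_G^\top R_G$ and $S=R_S^\top R_S$, where $R_G,R_S$ are lower triangular with positive diagonals. Then $C:=R_G^{-1}R_S$ is lower triangular with positive diagonal, and

$$C^\top GC=S,\qquad C,\ C^{-1}=O^*(1).\tag{6}$$

*Step 2: a unimodular change of variables.* Following [20], compute a lower triangular integer matrix $K$ whose entries differ from those of $NC$ by at most 1. This needs rational powers and Cholesky factors to only polynomially many bits.

For $\xi\in\mathbb R^n$, write $\xi^-:=(\xi_1,\dots,\xi_m)$ and $\xi^+:=(\xi_2,\dots,\xi_n)$. Set

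$$k:=\xi_1,\qquad z:=\xi^+-K\xi^-,\qquad\zeta:=z-k\tau.$$

The map $\xi\mapsto(k,z)$ is integral and lower triangular with unit diagonal, so it permutes $\mathcal L$. Regard $w=P\xi$ as a linear function $w(k,\zeta)$. Then

$$\mathbb Z^n-h=\{w(k,z-k\tau):(k,z)\in\mathcal L\}.\tag{7}$$

Let $U$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere, and put $M:=K-U+\tau e_1^\top$. Then $\zeta=\xi_ne_m-M\xi^-$. As $M=NC+O^*(1)$, for large $N$ we have

$$T:=\det M\ge1,\qquad NM^{-1}=C^{-1}+O^*(1/N).$$

Deleting the last row and first column of $M$ leaves a triangular matrix with diagonal entries $-1$. The cofactor formula gives $e_1^\top M^{-1}e_m=1/T$. The first coordinate of $\xi^-=M^{-1}(\xi_ne_m-\zeta)$ now yields $\xi_n=Ts$, where $s:=k+e_1^\top M^{-1}\zeta$.

Define

$$v:=b+JM^{-1}e_m,\qquad\delta:=(NT)^{-2},\qquad r:=-NJM^{-1}\zeta.$$

Substituting in $w=\beta(J\xi^-+\xi_nb)$ gives the exact formula

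$$w(k,\zeta)=\beta T\,(sv+\sqrt\delta\,r).\tag{8}$$

Here $\sqrt\delta\le1/N$ and

$$v=b+O^*(1/N),\qquad s=k+O^*(|\zeta|/N),\qquad r=-JC^{-1}\zeta+O^*(|\zeta|/N).\tag{9}$$

*Step 3: the objective on a bounded region.* Take $g:=g(v,\delta)$ and $\mu:=1/(\beta T\delta)$, and put

$$\Phi(k,\zeta):=\mu f_g(w(k,\zeta)),\qquad\phi(k,\zeta):=k+\|\zeta\|_G^2/k.$$

Let $B:=2+\|\tau\|_G^2$, so that $1\le\Psi\le B$. Let

$$\mathcal K:=\{(k,\zeta):k\ge1,\ \phi(k,\zeta)\le B+2\}.$$

On $\mathcal K$, both $k$ and $\zeta$ are $O^*(1)$, and $s\ge\frac12$ for large $N$. Lemma 1 applies to $b$ and $v$ with $\rho=1/(2\beta)$, so that $\Lambda=O^*(1)$. By (3), (8), (9) and Lemma 1(b),

$$\begin{aligned}\Phi(k,\zeta)&=\|sv+\sqrt\delta\,r\|_p+\frac{(1-\delta)s}{\delta}\,D_v\Big(v+\frac{\sqrt\delta\,r}{s}\Big)\\&=k+\frac{r^\top H_br}{2k}+O^*(1/N)\\&=\phi(k,\zeta)+O^*(1/N),\end{aligned}$$

where the last line uses (6). For large $N$, therefore,

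$$|\Phi-\phi|\le\varepsilon/4\quad\text{on }\mathcal K.\tag{10}$$

*Step 4: points outside the region.* The set $\mathcal C:=\{\Phi\le B+1\}$ is convex, and it contains $(2,0)$ by (10). We claim that every $(k,\zeta)\in\mathcal C$ with $|k|\ge1$ lies in $\mathcal K$.

*Case I: $k\ge1$.* Suppose $\phi(k,\zeta)>B+2$. The segment from $(k,\zeta)$ to $(2,0)$ then contains a point of $\mathcal K$ with $\phi=B+2$. By (10) that point is outside $\mathcal C$, contradicting convexity.

*Case II: $k\le-1$.* The same segment contains $(1,\zeta/(2-k))$, which lies in $\mathcal K$ by Case I. Hence $\zeta=O^*(|k|)$. By (8) and (9), $w(k,\zeta)=\beta Tk\,(v+O^*(1/N))$. Since $k<0$, this gives $g^\top w>0$ for large $N$. Thus

$$\Phi(k,\zeta)\ge\mu\|w\|_p\ge\frac1{2\delta}\ge\frac{N^2}2>B+1,$$

so this case cannot occur.

Because $q\ge2$, every $k\in1+q\mathbb Z$ has $|k|\ge1$. A minimizer of (5) gives a point of $\mathcal K$, so (7) and (10) imply $\mu\Delta\le\Psi+\varepsilon/4\le B+1$. By the claim, a minimizer of (2) also gives a point of $\mathcal K$, so $\Psi\le\mu\Delta+\varepsilon/4$.

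Finally, round $g$ using (4) with $\eta=\varepsilon/4$, and round $\mu$ with relative error at most $\varepsilon/4$. Since $\Psi\ge1$, the total relative error is at most $\varepsilon$. As $\log(1/\delta)$ is polynomial in $L$, so is the running time. □

**Remark 1** Scale $G$ so that $\|\tau\|_G\le1$. Then $k=1$ is optimal in (5), and $\Psi=1+\min_z\|z-\tau\|_G^2$. With exponentially small $\varepsilon$, Theorem 2 thus reduces the computation of exact closest vector distances in rank $n-1$ to linear optimization over any one set $Z(h)$.

### 5.2 Hardness of closing the gap

**Theorem 3** *Assume (A1). For $n\ge2$, let $h^n\in\mathbb Q^n\setminus\mathbb Z^n$ be computable in time polynomial in $n$, with least common denominator $q_n$. Restrict $\alpha$-GAP to inputs with $h=h^n$.*

*(a) For every constant $\alpha\ge1$, $\alpha$-GAP is NP-hard.*

*(b) If $q_n\ge\gamma^2\ge6$, then $\gamma$-GapCVP in rank $n-1$ reduces to $(\gamma^2/6)$-GAP. In particular, if $q_n\ge n$ for all $n$, then $n^{1-\varepsilon}$-GAP is NP-hard for every fixed $\varepsilon\in(0,1)$.*

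*(c) For any denominators $q_n$ and any polynomially bounded $\gamma\ge6$, $\gamma$-GapSVP in rank $n-1$ reduces to polynomially many instances of $(\gamma/6)$-GAP.*

*Proof* We apply Theorem 2 with accuracy $\frac12$. This loses a factor of at most 3 in the ratio between the two cases.

(a) Take an instance of Proposition 1 with $m$ columns. As in [4], penalize the covering equations:

$$\mathcal Q(k,z):=tk^2+|z|^2+\Gamma t\,|Az-k\mathbf 1|^2.$$

This form is positive definite. Completing the square gives $\mathcal Q=\kappa(k^2+\|z-k\tau\|_G^2)$ with rational $\kappa>0$, $G$ and $\tau$. Hence $\kappa\Psi=\min\mathcal Q(k,z)/k$.

In the yes case, $\kappa\Psi\le2t$. In the no case, for each $k\ge1$ and integral $z$, either $Az\ne k\mathbf 1$ or the support of $z$ is a cover. Either way $\mathcal Q\ge tk^2+\Gamma t$, so $\kappa\Psi\ge2t\sqrt\Gamma$. Choose $\Gamma>9\alpha^2$.

(b) A yes instance has $\Psi\le2$. In a no instance, the terms of (5) with $k=1$ exceed $\gamma^2$, and all other terms exceed $q_n\ge\gamma^2$. This proves the reduction. For the second assertion, apply Proposition 2 with $\gamma=m^{1/2-\varepsilon/4}$. Then $n^{1-\varepsilon}\le\gamma^2/6$ for large $n$.

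(c) We adapt the reduction of [13]. Put $\ell:=q_n$ if $q_n<\gamma$, and $\ell:=2$ otherwise. Let $U_i$ be the identity matrix with its $i$th diagonal entry replaced by $\ell$. For $i\le m$ and $1\le j<\ell$, use the matrix $U_iGU_i$ and the target $je_i/\ell$. The norm in (5) becomes $\|U_iz-kje_i\|_G$.

A shortest nonzero vector has a coordinate not divisible by $\ell$. So in the yes case one of these instances has $\Psi\le2$.

In the no case, $U_iz-kje_i\ne0$ whenever $k\equiv1\pmod\ell$. The corresponding terms of (5) exceed $k+\gamma^2/k\ge2\gamma$. Any other $k$ in (5) occurs only when $q_n\ge\gamma$, and then $k>q_n\ge\gamma$. So every instance has $\Psi>\gamma$. □

### 5.3 A converse for second-order cones

The square in Theorem 3(b) is the correct dependence on $\gamma$.

**Theorem 4** *Let $p=2$, and let $\gamma=\gamma(n)$ be a polynomially bounded, efficiently computable positive integer. Then $4\gamma^2$-GAP reduces to a disjunction of polynomially many instances of $\gamma$-GapCVP in rank $n$. Consequently $Cn$-GAP belongs to coNP for some constant $C$. It is not NP-hard under many-one reductions unless NP = coNP.*

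*Proof* The matrix $G_0:=I-gg^\top$ is positive definite. For every $\theta>0$, squaring gives

$$f_g(w)\le\theta\quad\Longleftrightarrow\quad\|w\|_{G_0}^2\le\theta(\theta-2g^\top w).\tag{11}$$

Squaring adds no solutions, because $|w|\le g^\top w-\theta$ is impossible.

For the input threshold $\theta$, put $\lambda(w):=\theta-2g^\top w$. If $w\in\mathbb Z^n-h$ and $f_g(w)\le\theta$, then $1/q\le|w|\le\theta/\delta$. Hence

$$\frac{1-|g|^2}{q^2\theta}\le\lambda(w)\le\theta+\frac{2\theta}{\delta}.$$

We can therefore list polynomially many numbers $\sigma=2^i(1+j/(4\gamma))$, with integers $i$ and $0\le j<4\gamma$, such that every such $w$ satisfies $|\lambda(w)-\sigma|\le\sigma/(4\gamma)$ for one of them. Define

$$E_\sigma(w):=\frac{\|w\|_{G_0}^2}{2\theta\sigma}+\frac{4\gamma^2(\lambda(w)-\sigma)^2}{\sigma^2}.$$

If $\Delta\le\theta$, some listed $\sigma$ and some $w\in\mathbb Z^n-h$ have $E_\sigma(w)\le\frac58+\frac14<1$.

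Conversely, suppose that $E_\sigma(w)\le\gamma^2$. Then $\lambda(w)\ge\sigma/2$. With $\theta':=4\gamma^2\theta$,

$$\|w\|_{G_0}^2\le2\gamma^2\theta\sigma\le\theta'\lambda(w)\le\theta'(\theta'-2g^\top w),$$

so $f_g(w)\le\theta'$ by (11). Thus $\Delta>4\gamma^2\theta$ forces $E_\sigma>\gamma^2$ on $\mathbb Z^n-h$ for every $\sigma$.

Write $E_\sigma(y-h)=\|y-\tau\|_G^2+c_0$, where $c_0\ge0$. Discard $\sigma$ if $c_0\ge1$, and otherwise output $(G/(1-c_0),\tau)$. Since $\gamma^2-c_0\ge\gamma^2(1-c_0)$, this is the required reduction. For $\gamma=\lceil c\sqrt n\rceil$, the certificates of Proposition 3 for all the output instances together certify a no instance. □

## 6 Random scenarios

A *random scenario* is drawn as follows. The entries of $v$ and $h$ are independent uniform multiples of $2^{-2n}$ in $[-1,1)$ and $[0,1)$, respectively. The cost $g$ is $g(v,2^{-n})$, rounded to within $2^{-2n}$ in the $l_{p^*}$-norm by a fixed polynomial-time rule. For $p=2$ this is a uniform cost vector from a cube, rescaled to have margin about $2^{-n}$. The events $v=0$ and $h=0$ have negligible probability and count as failures.

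The decision LWE assumption in dimension $\ell$ says that $(A,As+e\bmod M)$ cannot be distinguished efficiently from a uniform pair. Here $A$ is uniform with $\ell$ columns and polynomially many rows, and $M$ is polynomial in $\ell$. We take the entries of $s$ and $e$ to be discrete Gaussians of width $\ell$. The assumption is supported by reductions from worst-case lattice problems [2, 9, 18].

**Theorem 5** *Assume (A1) and fix an integer $a\ge1$. Suppose that, for infinitely many $n$, a polynomial-time bounding procedure closes a fraction at least $n^{-a}$ of the gap of a random scenario with probability at least $n^{-a}$.*

*Put $\ell:=\lfloor\sqrt n\rfloor$. Then there are a power of two $M=n^{O(1)}$ and a randomized polynomial-time test on pairs $(A,b)\in\mathbb Z_M^{n\times\ell}\times\mathbb Z_M^n$ such that, for all large such $n$:*

*(i) it accepts a uniform pair with probability at least $n^{-a}/2$;*

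*(ii) it never accepts if $b\equiv As+e\pmod M$ for integer vectors with $\|s\|_\infty,\|e\|_\infty\le n$.*

*Hence no such procedure exists under the decision LWE assumption.*

*Proof* Put $\delta:=2^{-n}$ and $\rho:=n^{-a-2}$, and let $\Lambda=n^{O(1)}$ be given by Lemma 1. Let $M$ be the least power of two above $1792\Lambda^2n^{a+5}$. Put $t_0:=2^{\lfloor n/2\rfloor}/M$, which is an integer for large $n$.

We pack each row of $A$ into the digits of one number, as in the exchange of dimension for modulus in [9]. With residues taken in $\{0,\dots,M-1\}$, set

$$v_i:=-\iota_i+\sum_{j=1}^{\ell}A_{ij}M^{-j}+r_i,\qquad h:=-(t_0v+b/M+r')\bmod1.$$

Here the $\iota_i$ are uniform bits. The $r_i$ and $r'_i$ are uniform multiples of $2^{-2n}$ in $[0,M^{-\ell})$ and $[0,1/M)$, respectively. All these choices are independent. The test accepts if $h\neq0$, $\min_i|v_i|\ge\rho$, and the procedure returns

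$$\underline\Delta>\theta_0:=7\Lambda n^5\sqrt\delta/M.$$

*Proof of (ii).* Modulo 1, the number $M^{j-1}v_i$ is within $1/M$ of $A_{ij}/M$. Put $t:=t_0+\sum_js_jM^{j-1}$. Then $\mathbb Z^n-h$ contains a point $w=tv+e'$ with

$$\|e'\|_\infty\le(\ell n+n+1)/M\le n^2/M.$$

Since $|t-t_0|\le nM^\ell=2^{o(n)}$, we have $\frac12\le tM\sqrt\delta\le2$. If $\min_i|v_i|\ge\rho$, then (3) and Lemma 1(c) give

$$f_{g(v,\delta)}(w)\le2n\delta t+\Lambda|e'|^2/t\le6\Lambda n^5\sqrt\delta/M.$$

By (4), $\Delta(g,h)\le\theta_0$. The procedure returns a valid bound, so the test rejects.

*Proof of (i).* For uniform $(A,b)$, the pair $(v,h)$ defines a random scenario. The condition $\min_i|v_i|\ge\rho$ fails with probability $O(n^{-a-1})$. Fix $v$ satisfying it, and put $\theta:=\sqrt\delta/(128\Lambda)$.

Suppose that $w=tv+w'$, with $w'\perp v$, satisfies $f_{g(v,\delta)}(w)\le\theta$. By (3), $\|w\|_p\le\theta/\delta$ and $D_v(w)\le2\theta$. The first inequality gives $|t|\le\theta/(\rho\delta)\le\delta^{-1/2}$. Adding a nonnegative multiple of $v$ cannot increase $D_v$, so Lemma 1(c) gives

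$$2\theta\ge D_v(\delta^{-1/2}v+w')\ge\Lambda^{-1}\min\{|w'|,\sqrt\delta\,|w'|^2\}.$$

Hence $|w'|\le\frac18$. Rounding $t$ to a multiple of $\frac1{16}$ shows that all such $w$ lie in $O(2^{n/2})$ axis-parallel cubes of side $\frac5{16}$. The set $\mathbb Z^n-h$ meets a given cube with probability at most $(\frac5{16}+2^{-2n})^n\le3^{-n}$.

Using (4), we conclude that $\Delta(g,h)>\theta/2$ except with exponentially small probability. The choice of $M$ gives $n^{-a}\theta/2>\theta_0$. So the test accepts with probability at least $n^{-a}-O(n^{-a-1})$.

Finally, LWE samples satisfy the bounds in (ii) except with negligible probability. The test therefore distinguishes them from uniform pairs. □

## 7 Second-order problems with a given margin

The strong exponential time hypothesis (SETH) [14] says that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$.

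Part (a) below enumerates the roundings of points on a line. This technique is known from lattice problems in communications [19]. Part (b) shows that its exponent is optimal here.

**Theorem 6** *Let $p=2$, and assume (A2), (A3) and rational data.*

*(a) An optimal solution of (2) can be found in time $\delta^{-1/2}\operatorname{poly}(L)$.*

*(b) Under SETH, there is no $\varepsilon\in(0,\frac12)$ for which one can always be found in time $\delta^{-1/2+\varepsilon}\operatorname{poly}(L)$.*

*Proof* For $w\ne0$ we have $|w|=\min_{\lambda>0}(|w|^2+\lambda^2)/(2\lambda)$. Substituting in (2) and exchanging the minima gives

$$\Delta(g,h)=\min_{\lambda>0}\frac{\operatorname{dist}(h-\lambda g,\mathbb Z^n)^2+(1-|g|^2)\lambda^2}{2\lambda}.\tag{12}$$

For a minimizing $\lambda$, every integer point $y$ nearest to $h-\lambda g$ gives an optimal $w=y-h$.

The squared distance is at most $n/4$, so $\Delta\le\frac12\sqrt{n(1-|g|^2)}$. A minimizing $\lambda$ therefore satisfies $\lambda\le2\Delta/(1-|g|^2)\le\sqrt{n/\delta}$. On this range, the coordinatewise rounding of $h-\lambda g$ changes at most

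$$n+\|g\|_1\sqrt{n/\delta}\le n+n\delta^{-1/2}$$

times. Enumerate these roundings and compare their objective values. Each value is a rational number plus one square root, so comparisons take polynomial time. This proves (a). Part (b) is proved in Appendix B. □

## 8 Conclusion

The convex hull results of [6] for $p=1$ have no finite semialgebraic counterpart for rational $1<p<\infty$, even with one cone, the identity matrix and two integer variables. In growing dimension, cuts that depend on the cost cannot guarantee a constant fraction of the gap in polynomial time unless P = NP. For $p=2$ we determined the exponent of NP-hardness of approximation, assuming NP ≠ coNP, and the exponent of the margin in the running time, assuming SETH.

Two questions remain open: the best hardness factor when $h$ has a bounded denominator, and the analogues of Theorems 4 and 6 for $p\ne2$.

## Appendix A: Proof of Lemma 1

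Direct differentiation gives, with $\lambda:=u(v)^\top w/\|v\|_p$,

$$w^\top H_vw=(p-1)\|v\|_p^{1-p}\sum_i|v_i|^{p-2}(w_i-\lambda v_i)^2.$$

This yields the lower bound in (a).

On the ball of radius $\rho/2$ about $v$, all coordinates have modulus in $[\rho/2,3]$, and the $l_p$-norm lies in $[\rho/2,3n]$. Each partial derivative of the norm of order at most three is a sum of boundedly many terms. Each term is a constant times a product of fixed powers of boundedly many of these quantities. The derivatives are therefore bounded by a fixed power of $2n/\rho$. The mean value theorem and Taylor's theorem now give (a) and (b), with some fixed power $\Lambda_0\ge2n/\rho$ in place of $\Lambda$.

For the upper bound in (c), parts (a) and (b) give $D_v(v+w)\le\Lambda_0|w|^2$ when $|w|\le\rho/2$. For larger $w$, sublinearity gives

$$D_v(v+w)\le D_v(w)\le2n|w|\le(4n/\rho)|w|^2.$$

For the lower bound, let $w\perp v$ and put $r_0:=1/(4\Lambda_0^2)\le\rho/2$. If $|w|\le r_0$, then (a) and (b) give $D_v(v+w)\ge|w|^2/(4\Lambda_0)$. If $|w|>r_0$, convexity and $D_v(v)=0$ give $D_v(v+w)\ge r_0|w|/(4\Lambda_0)$. Enlarging the exponent $c_p$ completes the proof. □

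## Appendix B: Proof of Theorem 6(b)

Fix $k$, and take a nonempty $k$-CNF formula with distinct clauses on $N$ variables, where $N$ is large. Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$.

*Encoding assignments.* We use a Chinese remainder encoding, in the spirit of [15]. Put $r:=\lceil2\log_2N\rceil$, and split the variables into $\lceil N/r\rceil$ blocks of size at most $r$. Give each block its own prime in $(2^r,2^{r+1})$. The product $\Pi$ of these primes is $2^{N+o(N)}$.

An integer $s$ assigns to each block the lowest bits of its residue modulo that block's prime. Every assignment arises from some residue class modulo $\Pi$. Let $\operatorname{viol}(s)$ be the number of clauses that $s$ violates.

*Encoding clauses.* For a clause, let $P=N^{O(k)}$ be the product of the primes of the blocks that it meets. Its violation indicator is a function $\chi:\mathbb Z_P\to\{0,1\}$.

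Put $\psi(j):=\langle j/P+\frac12\rangle^2$, which equals $(j/P-\frac12)^2$ for $0\le j\le P$. Its cyclic second difference is

$$\nabla^2\psi(j)=\frac2{P^2}-\frac2P\,\mathbb 1[j\equiv0].$$

The numbers $\nu_a:=P(2-\nabla^2\chi(a))$ are integers in $[0,4P]$. Since $\nabla^2$ commutes with convolution,

$$\sum_{a\in\mathbb Z_P}\nu_a\psi(s-a)=2\chi(s)+2P\sum_j\psi(j)-\frac2P\sum_j\chi(j).\tag{13}$$

The constant on the right is at least $P/2-2>0$.

For each clause and each $a\in\{0,\dots,P-1\}$, create $\nu_a$ coordinates with $(\alpha_i,h_i)=(1/P,\frac12-a/P)$. These $h_i$ are nonintegral because $P$ is odd. Let $n_0=N^{O(k)}$ be the number of coordinates created. Add $n_0^2$ coordinates with $(\alpha_i,h_i)=(1,0)$, and put

$$E(s):=\sum_i\langle h_i+s\alpha_i\rangle^2.$$

By (13), $E(s)=E_0+2\operatorname{viol}(s)$ for integers $s$, where $E_0$ is an explicit rational number with $0<E_0\le n_0/4$.

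Each of the first $n_0$ terms is 1-Lipschitz in $s$. For an integer $s$ and $|\eta|\le\frac12$, therefore,

$$E(s+\eta)\ge E(s)-n_0|\eta|+n_0^2\eta^2\ge E(s)-\tfrac14.$$

So $E\ge E_0+1$ on all of $\mathbb R$ if the formula is unsatisfiable. If it is satisfiable, then $E=E_0$ on a residue class modulo $\Pi$.

*Choosing the cost.* By bisection, find a rational $c>0$ of polynomial length such that

$$\kappa:=c^{-2}-|\alpha|^2\in\Big[\frac1{8(n_0\Pi)^2},\frac1{4(n_0\Pi)^2}\Big].$$

Put $g:=-c\alpha$, so that $1-|g|^2=c^2\kappa$. Substituting $s=c\lambda$ in (12) gives

$$\frac2c\,\Delta(g,h)=\min_{s>0}\Big(\frac{E(s)}s+\kappa s\Big).$$

If the formula is satisfiable, choose a satisfying integer $s$ in $[\sqrt{E_0/\kappa},\sqrt{E_0/\kappa}+\Pi]$. The minimum is then at most

$$2\sqrt{\kappa E_0}+\kappa\Pi\le\sqrt\kappa\Big(2\sqrt{E_0}+\frac1{2n_0}\Big).$$

If it is unsatisfiable, the minimum is at least

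$$2\sqrt{\kappa(E_0+1)}\ge\sqrt\kappa\Big(2\sqrt{E_0}+\frac1{n_0}\Big).$$

An optimal solution therefore decides satisfiability.

Finally, $\delta\ge c^2\kappa/2$ and $c^{-2}\le n+1$. Hence $\delta^{-1/2}\le2^{N+o(N)}$, while $L=N^{O(k)}$. An algorithm with running time $\delta^{-1/2+\varepsilon}\operatorname{poly}(L)$ would solve $k$-SAT in time $2^{(1-2\varepsilon)N+o(N)}$ for every $k$, contradicting SETH. □
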